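# Optimal online multiclass prediction on directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of the node labels of a known directed acyclic graph in which every directed path has at most $k$ edges with differently labeled ends. Let $\Lambda_k$ be the logarithm of the number of node sets that meet every directed path in at most $k$ nodes. For every such graph, every $k\ge1$ and every set of at least two labels, we show that the optimal mistake bound is $\Theta(\Lambda_k)$, with absolute constants. A deterministic polynomial-time algorithm attains this bound without knowing $k$. When $k$ is known, the bound is also attained in expectation by a randomized polynomial-time rule that copies the label of an earlier query, chosen without looking at any label. On a directed path, $\Lambda_k$ has the order of the known bound for the 1-nearest neighbor algorithm.

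*Key words:* Online learning, prediction on graphs, partial orders, mistake bounds

## 1. Introduction

We study the following prediction problem. The algorithm is given a directed acyclic graph (DAG) $G=(V,E)$ with $n$ nodes. A labeling $\mathbf u:V\to L$ is hidden from it, where $L$ is an arbitrary set. In round $t$, Nature names a new *query node* $q_t$. The algorithm guesses its label and is then told $\mathbf u(q_t)$. We count the wrong guesses.

An edge is a *cut edge* if its ends have different labels. We measure a labeling by its *alternation*, the largest number of cut edges on one directed path. For example, a labeling by $k+1$ ordered grades that never decreases along an edge has alternation at most $k$. In general the labels need not be ordered, a label may recur along a path, and there may be many more than $k$ labels.

When $G$ is a single path, the alternation is the number of cut edges. Herbster, Lever, and Pontil [15] showed that the 1-nearest neighbor (1-NN) algorithm then makes

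$$O(k+k\log(n/k))$$

mistakes on binary labelings with $k$ cut edges. Fakcharoenphol and Kijsirikul [11] gave a charging proof that works for every label set. Their proof rests on a special feature of 1-NN: it copies the label of an earlier node, the *source*, and the choice of the source ignores the labels.

In this paper we show that such rules are optimal, up to a constant factor, on every DAG. A *$k$-family* is a set of nodes that meets every directed path in at most $k$ nodes. Let

$$\Lambda_k=\log(\text{number of $k$-families of }G),$$

where logarithms are to base 2. We prove the following for every DAG and every integer $k\ge1$.

* If $|L|\ge2$, every algorithm can be forced to make $\Lambda_k/44$ mistakes in expectation on a labeling of alternation at most $k$ (Theorem 3).
* Given $G$ and $k$, one can compute in polynomial time a list of rules that choose sources without looking at labels and make $O(\Lambda_k)$ mistakes on average (Theorem 2). Each corrupted label adds at most 5 mistakes.
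* A deterministic polynomial-time algorithm makes $O(\Lambda_k)$ mistakes without knowing $k$ (Corollary 1).
* Given $k$, sources can be sampled online so that, with probability $1-\delta$, the same sources give $O(\Lambda_k+\log(1/\delta))$ mistakes on all labelings of alternation at most $k$ at once (Corollary 2).

None of the constants depends on $G$, $k$ or $L$.

Section 2 analyzes a rule on forests. Section 3 constructs suitable forests for an arbitrary DAG, and Section 4 proves the lower bound.

### 1.1. Other related work

Most work on graph prediction measures a labeling by its total number of cut edges. For that measure, Cesa-Bianchi, Gentile, and Vitale [5] give an algorithm that is optimal up to a constant on every tree, and [6] treats weighted graphs through random spanning trees. Herbster, Pasteris, and Ghosh [16] predict on the DAG that represents all minimum cuts, using strategies built from its paths. The connection between copying labels and low-congestion routing is from [10].

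Alternation is the usual measure of how far a Boolean function is from being monotone; see [2] for learning such functions on the cube. On a DAG covered by $w$ chains, running 1-NN on each chain gives $O(kw\log(2+n/(kw)))$ mistakes. This bound can exceed $\Lambda_k$ by a factor of order $\log n$. Tao [22] obtains bounds of this form for active learning of binary monotone labelings.

For binary monotone labelings, the Halving algorithm [18] makes at most $\Lambda_1$ mistakes, and the central element theorem of Linial and Saks [17] shows that this is optimal up to a constant. However, Halving counts the ideals of a partial order. This count is #P-complete [20], and approximating it is as hard as approximately counting independent sets in bipartite graphs [9]. Our algorithm does no counting. We know of no earlier constant-factor characterization, or efficient algorithm attaining one, for labelings of bounded alternation on general DAGs.

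Several of our tools are borrowed. The rule in Section 2 uses digital search trees [8], and a cap on how often a node serves as a source appears in [3]. Components of dyadic slabs of a function are used by Cheeger and Kleiner [7]. The random ranks in Section 3.3 follow the random-priority arguments of [4, 12]. Passing from one tree for each metric to a distribution over trees follows [1, 21].

## 2. A copying rule on forests

A *copying rule* sees the queries $q_1,\dots,q_t$ but not their labels. It either names an earlier query as the source of $q_t$, in which case the label of the source is predicted, or it names no source. We count a round without a source as a mistake.

We start with a simpler result, which concerns forests only. A *graded forest* is a rooted forest in which each node $v$ has a height $y(v)\in[0,1)$, and every parent is strictly lower than its children. For an edge $e$, let $\mu_e$ be the difference between the heights of its ends, and put

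$$\kappa_e=3+2\lceil\log(1/\mu_e)\rceil\le 5+2\log(1/\mu_e).$$

A *dyadic interval* has the form $[a2^{-j},(a+1)2^{-j})$ with integers $a,j\ge0$.

The rule works as follows. Initially no node is owned. When $q$ is queried, we walk from $q$ toward its root and stop at the first owned node, which may be $q$ itself. The unowned nodes that we visited become owned by $q$. These nodes, with the edges to their parents, form the *branch* of $q$. Each branch has a table that assigns dyadic intervals to queries. In the table of the new branch, $[0,1)$ is assigned to $q$.

If the walk meets no owned node, then $q$ has no source. Otherwise it stops at a node $p$, the *entry point* of $q$. In the table of the branch containing $p$, we assign to $q$ the longest unassigned dyadic interval $J$ that contains $y(p)$. The source of $q$ is the holder, in the same table, of the dyadic interval of which $J$ is a half.

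**Theorem 1.** *For every sequence of distinct queries in a graded forest, at most one query in each tree has no source, and each query is the source of at most four others. Each edge $e$ lies on at most $\kappa_e$ of the forest paths from queries to their sources.*

**Proof:** After the first query in a tree, its root is owned. This gives the first claim. A query holds at most two intervals, one in its own table and one in the table of the branch that it entered. Each interval has two halves, which gives the second claim.

Suppose that $q$ enters a branch $B$ and gets the source $s$. We join $q$ to $s$ by a walk in three parts. The first follows the branch of $q$ to its entry point. The second follows $B$ to the entry point of $s$. The third follows the branch of $s$ to $s$. If $s$ owns $B$, the second part instead ends at $s$ and there is no third part. The forest path from $q$ to $s$ is contained in this walk, so it uses only edges of branches.

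Let $e$ be in the branch of a query $x$. If $e$ is on the first or third part, then $x\in\{q,s\}$ and $B$ is the branch that $x$ entered. This happens for at most three pairs $(q,s)$.

If $e$ is on the second part, then $B$ is the branch of $x$. We charge the pair to the interval that $s$ holds in the table of $B$. This interval contains the heights of both ends of the second part. Heights are monotone along $B$, so it also contains the heights of both ends of $e$, and its length exceeds $\mu_e$. There is at most one such interval of each length, hence at most $\lceil\log(1/\mu_e)\rceil$ in all. Each is charged at most twice. ∎

## 3. Copying rules on directed acyclic graphs

The main upper bound is the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a DAG $G$ and an integer $k\ge1$, one can compute in deterministic polynomial time a list of deterministic, polynomial-time copying rules. For every sequence of distinct queries, and every labeling that differs on at most $r$ nodes from a labeling of alternation at most $k$, the average number of mistakes of these rules is at most $C\Lambda_k+5r$.*

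We first bound the mistakes of a forest by an affine function of a monotone map $h$. We then construct a good forest for any one given $h$. Finally we combine polynomially many forests to handle every $h$.

We may assume that $k\le n$. We write $\Lambda=\Lambda_k$.

### 3.1. Chains and schemes

Write $x\le z$ if there is a directed path from $x$ to $z$. A *chain* is a set of pairwise comparable nodes, and an *antichain* is a set of pairwise incomparable nodes. Thus a $k$-family is a set with no chain of $k+1$ nodes. A map $h$ is *monotone* if $x\le z$ implies $h(x)\le h(z)$.

Let $D$ be the largest size of a $k$-family. Every subset of a $k$-family is a $k$-family, so $D\le\Lambda$. The theorem of Greene and Kleitman [14] states that $D$ is the minimum of $\sum_i\min(|C_i|,k)$ over all partitions of $V$ into chains $C_i$. An optimal partition can be found in polynomial time by minimum-cost flow [13].

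Fix an optimal partition. Let $C_1,\dots,C_w$ be its chains with at least $k$ nodes, let $P$ be their union, and let $X=V\setminus P$. Then

$$|X|+kw=D\le\Lambda. \tag{1}$$

Our rules give no source to queries in $X$. This already proves Theorem 2 if $P$ is empty, so for the upper bound we assume that $w\ge1$.

Let $\mathcal O$ be the polytope of monotone maps $P\to[0,k]$, and let $\mathcal M$ be the set of its integer-valued members. For a $k$-family $F$, let $h_F(x)$ be the largest size of a chain in $\{z\in F:z\le x\}$.

**Lemma 1.** $\Lambda-|X|\le\log|\mathcal M|\le2\Lambda$.

**Proof:** For $h\in\mathcal M$, let $F(h)$ be the set of $x\in P$ such that $h(x)>0$ and $h(x)>h(z)$ for all $z<x$ in $P$. This is a $k$-family.

If $F\subseteq P$ is a $k$-family, then $F(h_F)=F$. At least $2^{\Lambda-|X|}$ of the $k$-families lie in $P$, which proves the first inequality.

Conversely, $h(x)$ is the largest value of $h$ on $\{z\in F(h):z\le x\}$, or $0$ if this set is empty. On $F(h)\cap C_i$ the values of $h$ strictly increase, so they are specified by a subset of $\{1,\dots,k\}$. Hence $|\mathcal M|\le2^{\Lambda}2^{kw}\le2^{2\Lambda}$. ∎

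A *link* is a sequence $z_0,\dots,z_b$ of distinct nodes of $P$ in which consecutive nodes are comparable. Its *$h$-length* is $\sum_i|h(z_i)-h(z_{i-1})|$. For a fixed link this is a linear function of the monotone map $h$, because the sign of each difference is fixed.

A *scheme* $\sigma$ is a graded forest on $P$ together with, for each forest edge, a link between its ends. The forest edges need not be edges of $G$. A scheme defines a copying rule through Section 2. Let

$$\operatorname{cost}_\sigma(h)=(\text{number of trees})+\sum_e\kappa_e\cdot(\text{$h$-length of the link of }e).$$

For $h\in\mathcal M$, call a query in $P$ *$h$-bad* for $\sigma$ if it has no source, or if the forest path to its source contains an edge whose link has positive $h$-length.

**Lemma 2.** *For every $h\in\mathcal M$, at most $\operatorname{cost}_\sigma(h)$ queries are $h$-bad for $\sigma$. For every labeling $\mathbf u$ of alternation at most $k$, there is $h\in\mathcal M$ such that every scheme errs in $P$ only on $h$-bad queries.*

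**Proof:** A positive $h$-length is at least 1, so the first claim follows from Theorem 1.

For the second, let $h(x)$ be the largest number of cut edges on a directed path ending at $x$. This defines a member of $\mathcal M$. If $x<z$ and $\mathbf u(x)\ne\mathbf u(z)$, then $h(z)\ge h(x)+1$. Therefore the two ends of a link of $h$-length zero have the same label, and a query that is not $h$-bad has the label of its source. ∎

### 3.2. Counting separated nodes

In this subsection and the next we fix $h\in\mathcal O$. Number the nodes of $P$ by $\pi(x)\in\{0,\dots,n-1\}$ in topological order, and put

$$g(x)=h(x)+\pi(x)/n.$$

Then $g$ is monotone, with values in $[0,k+1)$. The $g$-length of a link is at least its $h$-length.

The *distance* $d(x,z)$ is the least $g$-length of a link from $x$ to $z$, and is infinite if there is none. We have $d(x,z)\ge|g(x)-g(z)|$, with equality for comparable nodes. Distinct nodes are at distance at least $1/n$.

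For $x\in C_i$, define the *gap* $\ell(x)=g(x^+)-g(x)$, where $x^+$ is the next node of $C_i$. For the last node of $C_i$, set $\ell(x)=1$. By (1),

$$\sum_{x\in P}\ell(x)\le(k+2)w\le3\Lambda. \tag{2}$$

Let $\varepsilon_j=2^{-j}$. A *slab* of level $j$ is the preimage under $g$ of a dyadic interval of length $\varepsilon_j$. Its *components* are the connected components of the comparability graph on the slab. Let $K_j$ be the total number of components of all slabs of level $j$.

**Lemma 3.** $\sum_{j\ge0}\varepsilon_jK_j\le4\Lambda$.

**Proof:** For $Z\subseteq P$, let $a(Z)$ be the number of antichains in $Z$, including the empty one, and let $\phi(Z)=\log a(Z)$.

Split a nonempty set $Z$ into two parts $Z'$ and $Z''$. Only the empty antichain lies in both, so $a(Z')+a(Z'')\le a(Z)+1$. If $a(Z)\ge3$, this gives

$$a(Z')\,a(Z'')\le(a(Z)+1)^2/4\le a(Z)^2/2.$$

If $a(Z)=2$, then $Z$ is a single node and the product equals $a(Z)^2/2$. In both cases

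$$\phi(Z')+\phi(Z'')\le2\phi(Z)-1. \tag{3}$$

Let $\Phi_j$ be $\varepsilon_j$ times the sum of $\phi$ over the slabs of level $j$. Apply (3) to each component of level $j$, splitting it between the two slabs of level $j+1$. Since $\phi$ is additive over mutually incomparable sets, summing gives

$$\Phi_{j+1}\le\Phi_j-\varepsilon_jK_j/2.$$

Hence $\sum_j\varepsilon_jK_j\le2\Phi_0$.

Choosing one antichain from each of the $k+1$ slabs of level 0 gives a $(k+1)$-family, and different choices give different families. Every $(k+1)$-family is the union of its maximal nodes and a $k$-family, so it is a union of two $k$-families. Thus $\Phi_0\le2\Lambda$. ∎

A component can have a large diameter, so Lemma 3 does not directly limit the number of well-separated nodes. The next lemma does. Let $N_j$ be the largest size of a subset of $P$ whose pairwise distances are at least $\varepsilon_j$.

**Lemma 4.** $\sum_{j\ge0}\varepsilon_jN_j=O(\Lambda)$.

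**Proof:** Let $R_j$ be the number of nodes with gap at least $\varepsilon_j$. Summing a geometric series for each node and using (2), we get $\sum_j\varepsilon_jR_j\le6\Lambda$.

Fix $j$ and let $\eta=\varepsilon_{j+9}$. Take $N_j$ nodes at pairwise distances at least $\varepsilon_j=512\eta$. Around each such node $x$, take the ball $B_x=\{z:d(x,z)\le170\eta\}$. Nodes in different balls are more than $\eta$ apart.

Call a ball *rich* if it contains no node with gap at least $\eta$ and no entire component of level $j+9$. The balls are disjoint, so at most $R_{j+9}+K_{j+9}$ of them are not rich. We show that a rich ball $B_x$ contains $34^2$ nodes at pairwise distances at least $\eta$.

First, walk upward from $x$ along its chain $C_i$. While we are in $B_x$, the gaps are smaller than $\eta$, and in particular the chain does not end. So for each $a=0,\dots,33$ the chain has a node $x_a$ with

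$$3a\eta\le g(x_a)-g(x)<(3a+1)\eta.$$

Note that $d(x,x_a)<100\eta$.

Next, consider the component of level $j+9$ that contains $x_a$. It leaves $B_x$, so it contains a link from $x_a$ to a node more than $70\eta$ away from $x_a$. Consecutive nodes of this link are comparable and lie in one slab, so they are less than $\eta$ apart. Thus for each $b=0,\dots,33$ the link has a node $x_{a,b}$ with

$$2b\eta\le d(x_a,x_{a,b})<(2b+1)\eta.$$

All the nodes $x_{a,b}$ lie in $B_x$. Two of them with the same $a$ are more than $\eta$ apart by the triangle inequality. If $a\ne a'$, then $|g(x_a)-g(x_{a'})|>2\eta$, so a whole dyadic interval of length $\eta$ separates the intervals of their slabs. Hence $x_{a,b}$ and $x_{a',b'}$ are also more than $\eta$ apart.

It follows that

$$N_j\le N_{j+9}/34^2+R_{j+9}+K_{j+9}.$$

The sum $S=\sum_j\varepsilon_jN_j$ is finite because $N_j\le n$. Multiply the last inequality by $\varepsilon_j=512\varepsilon_{j+9}$ and sum over $j$. Since $512/34^2<1/2$, Lemma 3 gives $S\le S/2+512(6\Lambda+4\Lambda)$. ∎

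### 3.3. A scheme for one monotone map

**Lemma 5.** *There is an absolute constant $c$ such that, given a rational $h\in\mathcal O$, one can compute in deterministic polynomial time a scheme $\sigma$ with $\operatorname{cost}_\sigma(h)\le c\Lambda$. All its edges satisfy $\kappa_e=O(\log n)$.*

**Proof:** Let $I=\lceil\log w\rceil$. Give each of the chains $C_1,\dots,C_w$ an independent random *rank* in $\{0,\dots,I\}$, which is at least $i$ with probability $2^{-i}$ for $0\le i\le I$. Write $i(x)$ for the rank of the chain of $x$. Its expectation is at most 1.

Among any $s\le w$ of the chains, the probability that a given one is outranked by none of the others is

$$\sum_{i<I}2^{-i-1}(1-2^{-i-1})^{s-1}+2^{-I}\le2\int_0^1(1-t)^{s-1}\,dt+\frac1w\le\frac3s. \tag{4}$$

Here the $i$-th term is compared with the integral over $[2^{-i-2},2^{-i-1}]$.

Let $\rho(x)$ be the minimum of 1 and the distance from $x$ to the nearest node of higher rank. For $x,z$ on the same chain, $|\rho(x)-\rho(z)|\le d(x,z)$.

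*The forest.* Cut each chain into *pieces*, working from the bottom. If $a$ is the lowest remaining node, its piece consists of the nodes $x$ of the chain with

$$g(a)\le g(x)<g(a)+\rho(a)/2.$$

We call $a$ the *head* of the piece. Every node $x$ of the piece has $\rho(x)>\rho(a)/2$. The gaps in the piece sum to at least $\rho(a)/2$, since either the next node lies beyond the stated range or the last gap is 1.

The parent of a node other than the head is its predecessor on the chain, and their link consists of these two nodes. If $\rho(a)=1$, the head $a$ is a root. Otherwise its parent is a nearest node of higher rank, joined to it by a shortest link. A node $x$ in a piece with head $a$ and rank $i$ gets the height

$$y(x)=2^{-i-1}\left(1+\frac{g(x)-g(a)}{\rho(a)}\right)\in\left[2^{-i-1},\ \tfrac32\,2^{-i-1}\right).$$

Parents are lower than their children, so this is a graded forest.

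*Its cost.* The edge from a head of rank $i$ to its parent has $\mu_e\ge2^{-i-3}$, so $\kappa_e\le11+2i$. Whether or not it is a root, the head therefore contributes at most $(11+2i)\rho(a)$ to the cost. This is at most $22+4i$ times the sum of the gaps in its piece.

The edge from $x$ to $x^+$ inside a piece has $g$-length $\ell(x)$, and $\mu_e=2^{-i-1}\ell(x)/\rho(a)$. Let $J(x)$ be the number of integers $j\ge0$ with $\ell(x)\le\varepsilon_j\le\rho(x)$. Then

$$\kappa_e\le9+2i+2\log\frac{\rho(x)}{\ell(x)}\le11+2i+2J(x).$$

Since $\ell(x)\ge1/n$, all $\kappa_e$ are $O(\log n)$. Adding the two kinds of contributions gives

$$\operatorname{cost}_\sigma(h)\le W:=\sum_{x\in P}\ell(x)\bigl(33+6i(x)+2J(x)\bigr).$$

We bound the expectation of $\sum_x\ell(x)J(x)$ one value of $j$ at a time. Take a maximal set with pairwise distances at least $\varepsilon_{j+1}$, and assign every node to a nearest member. This partitions $P$ into at most $N_{j+1}$ clusters of diameter less than $\varepsilon_j$.

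Consider a cluster that meets $s$ chains. A node $x$ of the cluster has $\rho(x)\ge\varepsilon_j$ only if none of these chains outranks its own. By (4), this has probability at most $3/s$. On one chain, the intervals $[g(x),g(x)+\ell(x))$ are disjoint. So the nodes of that chain that lie in the cluster and have $\ell(x)\le\varepsilon_j$ have total gap at most $2\varepsilon_j$. The expected contribution of the cluster is therefore at most $s\cdot2\varepsilon_j\cdot3/s=6\varepsilon_j$.

By (2) and Lemma 4,

$$\mathbb E[W]\le39\sum_x\ell(x)+12\sum_{j\ge0}\varepsilon_jN_{j+1}=O(\Lambda).$$

*Removing the randomness.* The event $\rho(x)\ge\varepsilon_j$ says that no chain with a node at distance less than $\varepsilon_j$ from $x$ outranks the chain of $x$. Given the ranks of some chains, its probability can be computed by summing over the possible values of $i(x)$. Only $j\le\log n$ contributes to $W$. We can therefore fix the ranks one at a time, in polynomial time, without increasing the conditional expectation of $W$. ∎

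### 3.4. All labelings

**Proof of Theorem 2:** For the schemes of Lemma 5, $\operatorname{cost}_\sigma$ is an affine function on $\mathcal O$ with an integer gradient $v_\sigma$. Choose an integer $\Gamma=O(n^2\log(n+1))$ that bounds both the Euclidean norm of every such gradient and the diameter of $\mathcal O$.

We use online gradient ascent [23], with step $\tau=\Gamma^{-2}$, for $m=\Gamma^4$ steps. Start with $h_1=0$. Let $\sigma_i$ be the scheme given by Lemma 5 for $h_i$, and let $h_{i+1}$ be the Euclidean projection of $h_i+\tau v_{\sigma_i}$ onto $\mathcal O$. For every $h\in\mathcal O$,

$$\|h_{i+1}-h\|^2\le\|h_i-h\|^2-2\tau\bigl(\operatorname{cost}_{\sigma_i}(h)-\operatorname{cost}_{\sigma_i}(h_i)\bigr)+\tau^2\Gamma^2.$$

Summing over $i$ gives

$$\frac1m\sum_{i=1}^m\operatorname{cost}_{\sigma_i}(h)\le c\Lambda+\frac{\Gamma^2}{2\tau m}+\frac{\tau\Gamma^2}{2}=c\Lambda+1. \tag{5}$$

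Each projection is a convex quadratic program and can be computed exactly in polynomial time. Each coordinate of its result is $0$, $k$, or an average of input coordinates, since otherwise a level set could be shifted to reduce the distance. So each step adds only polynomially many bits to a common denominator, and the whole computation is polynomial.

Our list consists of the rules of $\sigma_1,\dots,\sigma_m$. By Lemma 2, (1) and (5), their average number of mistakes on a labeling of alternation at most $k$ is at most $|X|+c\Lambda+1=O(\Lambda)$.

Changing the label of one node does not change any source. By Theorem 1, it affects at most five rounds of each rule: the round in which the node is queried and at most four in which it is the source. ∎

**Corollary 1.** *There is a deterministic polynomial-time algorithm that is given only $G$ and has the following guarantee. For all $k\ge1$ and $r\ge0$, it makes $O(\Lambda_k+r)$ mistakes on every labeling that differs on at most $r$ nodes from one of alternation at most $k$.*

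**Proof:** Compute the lists of Theorem 2 for $k=1,\dots,n$, and run Weighted Majority [19] on all their rules. Every rule starts with weight 1. We predict a label of largest total weight, and after each of our mistakes we halve the weights of the rules that erred.

When we err, at most half of the weight is on the true label, however many labels there are. So the total weight falls to at most $3/4$ of its value. If we make $M$ mistakes and the best rule makes $M^*$, then $2^{-M^*}\le(3/4)^M(n+1)^{O(1)}$. Finally, $M^*\le C\Lambda_k+5r$ by Theorem 2, and $\log(n+1)\le\Lambda_k$ because every set of at most one node is a $k$-family. ∎

The next corollary lets Nature choose the labeling after seeing all the sources.

**Corollary 2.** *Run all rules of Theorem 2, and in each round follow one of them, chosen uniformly and independently. Let $0<\delta<1$. With probability at least $1-\delta$, the resulting sources give $O(\Lambda_k+\log(1/\delta))$ mistakes on all labelings of alternation at most $k$ simultaneously. The queries may depend on the earlier sources.*

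**Proof:** Fix $h\in\mathcal M$. Let $p_t$ be the fraction of the schemes for which $q_t$ is $h$-bad, and let $b_t$ indicate that it is $h$-bad for the chosen scheme. By Lemma 2 and (5), we always have $\sum_tp_t\le M:=c\Lambda+1$.

Given the past and $q_t$, the expectation of $2^{b_t}$ is $1+p_t\le e^{p_t}$. Hence $\prod_t2^{b_t}e^{-p_t}$ has expectation at most 1, and $\mathbb E[2^{\sum_tb_t}]\le e^M$. By Markov's inequality,

$$\Pr\Bigl[\sum_tb_t\ge2M+2\Lambda+\log(1/\delta)\Bigr]\le\delta\,2^{-2\Lambda}.$$

By Lemma 1, we can take a union bound over $\mathcal M$. Lemma 2 and $|X|\le\Lambda$ complete the proof. ∎

## 4. The lower bound

An *ideal* of a partial order is a downward closed subset. We use the theorem of Linial and Saks [17]: every finite nonempty partial order has an element that belongs to a fraction between $\delta_0$ and $1-\delta_0$ of its ideals, where $\delta_0=(3-\log5)/4>1/6$.

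Revealing one of $k+1$ values can give away $\log(k+1)$ bits while causing only one mistake. The proof shows that this excess totals only $O(kw)$ bits.

**Theorem 3.** *Let $G$ be a DAG, let $k\ge1$, and let $|L|\ge2$. For every deterministic or randomized algorithm, there are a labeling of alternation at most $k$ and a sequence of distinct queries on which the algorithm makes at least $\Lambda_k/44$ mistakes in expectation.*

**Proof:** We use the notation of Section 3.1. As in the mistake trees of [18], a *strategy* of length $T$ runs for $T$ rounds. In each round it names a new node and two distinct values, and a fair coin selects one of them. The selected values must always extend to a monotone map $h:V\to\{0,\dots,k\}$. Note that a monotone map on a subset always extends to $V$: give each node the largest value at or below it, or $0$ if there is none.

Given a strategy, choose independently a uniformly random map $\chi$ from $\{0,\dots,k\}$ to two fixed labels, and let $\mathbf u=\chi\circ h$. This labeling has alternation at most $k$. In each round, the two values have different labels with probability $1/2$. In that case the algorithm errs with probability at least $1/2$, because its guess is independent of the new coin. So some outcome forces $T/4$ mistakes in expectation.

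We give strategies of lengths at least $D$ and $(\Lambda-6D)/5$. One of these numbers is at least $\Lambda/11$, which proves the theorem.

*First strategy.* Take a $k$-family $F$ of size $D$. For each $x\in F$, offer the values $h_F(x)-1$ and $h_F(x)$. On $F$, the map $h_F$ has values in $\{1,\dots,k\}$ and strictly increases along chains. So every selection is monotone.

*Second strategy.* Let $\mathcal M'$ be the set of maps in $\mathcal M$ that agree with the values selected so far. For each chain $C_i$, list $0$, then the selected values in the order of the chain, then $k$. Call the differences of consecutive entries its *steps*. Put $\beta(s)=6(s-\sqrt s)$, which is nonnegative for integers $s\ge0$. We use the potential

$$\Psi=\log|\mathcal M'|-\sum_{\text{steps }s}\beta(s),$$

where the sum runs over the steps of all $w$ chains. By Lemma 1 and (1), initially $\Psi\ge\Lambda-|X|-6kw\ge\Lambda-6D$. It suffices to show that while $\Psi>0$, there is a round in which both outcomes decrease $\Psi$ by less than 5.

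Order $P\times\{1,\dots,k\}$ by setting $(x,j)\le(x',j')$ if $x\le x'$ and $j\ge j'$. The map $h\mapsto\{(x,j):h(x)<j\}$ is a bijection from $\mathcal M$ to the ideals of this order. The selected values force some pairs into the ideal and some out of it. Delete all pairs at or below one that is forced in, and all pairs at or above one that is forced out. The ideals of the remaining order correspond to the members of $\mathcal M'$.

Since $\Psi>0$, we have $|\mathcal M'|\ge2$, so the remaining order is nonempty. Let $h$ be uniform in $\mathcal M'$. By the theorem of Linial and Saks, there are $x$ and $j$ such that the events $h(x)<j$ and $h(x)\ge j$ both have probability at least $1/6$. In particular, $x$ has not been queried.

In the list of its chain, $x$ falls between two consecutive entries $a\le b$. For an integer $v\in[a,b]$, let $\lambda(v)=\min(v-a,b-v)$. We have

$$\sum_{v=a}^b(1+\lambda(v))^{-2}\le2\sum_{i\ge1}i^{-2}<\frac{10}3.$$

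Hence each of the two events includes a value $v$ with

$$\Pr[h(x)=v]\ge\frac1{20(1+\lambda(v))^2}.$$

We name $x$ and offer these two values.

Selecting $v$ decreases $\log|\mathcal M'|$ by at most $\log20+2\log(1+\lambda(v))$. It also splits the step $b-a$ in two. This decreases the sum of $\beta$ by

$$6\left(\sqrt{v-a}+\sqrt{b-v}-\sqrt{b-a}\right)\ge3\sqrt{\lambda(v)}\ge2\log(1+\lambda(v)).$$

The first inequality uses $\sqrt{s+\lambda}\le\sqrt s+\sqrt\lambda/2$ for $0\le\lambda\le s$, and the second uses $\ln(1+\lambda)\le\sqrt\lambda$. Thus $\Psi$ decreases by at most $\log20<5$. ∎

Corollary 1 and Theorem 3 together show that the optimal mistake bound is $\Theta(\Lambda_k)$ on every DAG. On a directed path with $k\le n$,

$$\Lambda_k=\log\sum_{i\le k}\binom ni=\Theta\bigl(k+k\log(n/k)\bigr),$$

which is the order of the bounds in [11, 15].

For a contrast, take $m\ge k$ layers of $w$ nodes, with all edges from each layer to the next. The $k$-families are the sets that meet at most $k$ layers, so

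$$\Lambda_k=\Theta\bigl(kw+k\log(m/k)\bigr).$$

Running 1-NN on $w$ separate paths gives the bound $O(kw+kw\log(m/k))$. For constant $k$ and $w=\log n$, this is of order $\log^2n$, whereas the optimum is of order $\log n$.

Our constants and running time are much larger than those of 1-NN on a path, and we have not tried to reduce them. Our copying rules also depend on $k$. Corollary 1 removes this dependence by looking at the labels, and we leave open whether one copying rule can serve all $k$.
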